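# Maximum likelihood as model selection in high-dimensional normal location mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the maximum likelihood fit of a $k$-component normal location mixture with known covariance decides for itself how many components to spend on the true distribution, and we identify its rule. Here $k$ is fixed and the dimension $D$ is arbitrary, subject to $n/D\to\infty$. The true mixing distribution has bounded support in a subspace of bounded dimension. It may change with $n$, and no separation or minimum weight is assumed. Suppose that the means are unrestricted and that the lack of fit of the model is $O\{D\log\log(n/D)/n\}$. Then the number of components kept asymptotically minimizes the nominal Kullback–Leibler risk of Ray and Lindsay at the hypothetical sample size $m=(1+1/D)\,n/\log\log(n/D)$. The other components move to the tails with negligible weight. We obtain the first-order value of the maximized likelihood and the minimal penalty for choosing the order. We also show that a correctly specified model can discard true components. As a result, for $k\ge3$ and $D\asymp n^\gamma$ with $1/(2k-1)<\gamma<1$, maximum likelihood misses the minimax rate for the mixing distribution by a power of $n$, even when the means are confined to a sufficiently large fixed ball. In fixed dimension, the quadratic risk of the unrestricted fit can exceed that of the empirical distribution by a factor of order $\log\log n$.

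## 1. Introduction

Let $\mathcal M_1\subset\mathcal M_2\subset\cdots$ be the models of normal location mixtures with at most $1,2,\dots$ components. A data analyst usually works in two stages. Each model is fitted by maximum likelihood, and a criterion then compares the fits. This presumes that the fit of $\mathcal M_k$ uses its $k$ components to approximate the true distribution. In this article we show that the presumption fails. The first stage already selects a model, by a rule that can be written down explicitly.

### 1.1. Risk at a hypothetical sample size

The rule is best stated in the language of Ray and Lindsay (2008). They split the risk of a model into a model lack of fit (MLF) and a parameter estimation cost. They also allow the cost to be evaluated at a sample size $m$ different from the actual size $n$. With twice the Kullback–Leibler distance as loss, the approximation appropriate to regular models is

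$$\mathrm{MLF}_j+\frac{\dim(\mathcal M_j)}{m}.\tag{1}$$

We call (1) the nominal risk. In their account $m$ is the user's choice: $m=n$ gives AIC and $m=n/(\log n-1)$ gives BIC.

We find that the mixture likelihood has its own value of $m$. A component can be used to reduce the lack of fit, or it can be sent far away to fit noise. In dimension $D$ the second use adds about $D\log\log(n/D)$ to twice the log-likelihood, whatever the true mixture is. A component is kept only if it earns at least this much. Thus maximum likelihood minimizes (1) at

$$m=\Big(1+\frac1D\Big)\frac{n}{\log\log(n/D)}.$$

### 1.2. Why is a new theory needed?

Three features of the problem separate it from earlier work.

#### 1.2.1. Unbounded means

On a compact parameter space in fixed dimension, surplus components split true components or carry weights of order $n^{-1/2}$. See Chen (1995) for rates and Le et al. (2026) for limit laws. Hartigan (1985) discovered that with unbounded means the likelihood ratio diverges. For one univariate component against two, its $\log\log n$ growth and limit law are due to Bickel and Chernoff (1993) and Liu and Shao (2004). Gassiat and van Handel (2013) showed that $\log\log n$ is the smallest order of penalty that gives strong consistency, in fixed dimension with bounded means. Rousseau and Mengersen (2011) showed that suitable priors make a posterior empty its surplus components. Here the emptying occurs with no prior or penalty.

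#### 1.2.2. A truth that moves with the sample size

At a fixed true distribution each lack of fit is either zero or much larger than any estimation cost, so the trade-off in (1) cannot be seen. We need asymptotics that remain valid as components merge and weights vanish. The closest precedents concern the univariate test of homogeneity. Azaïs, Gassiat and Mercadier (2006) showed that it has no power against contiguous alternatives, and Hall and Stewart (2005) found the larger scale at which it acquires power. Our results describe the fit itself, for every fixed $k$.

#### 1.2.3. High dimensions

Doss et al. (2023) determined the minimax rates for location mixtures in growing dimension, using estimators other than maximum likelihood. Bracketing arguments for the likelihood typically lose a factor $\log n$, which is larger than the effect we study. In addition, a data-dependent direction can give a single observation a projection of order $\sqrt D$. Our bounds depend on $n$ only through $n/D$, which may diverge arbitrarily slowly.

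### 1.3. Outline

Section 2 gives the framework and the two main theorems. Section 3 draws the consequences for penalized likelihood. Section 4 applies the theorems to correctly specified models, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2. Lack of fit and the maximized likelihood

### 2.1. Framework

A known covariance matrix can be transformed to the identity. Let $\phi_\mu$ be the $N(\mu,I_D)$ density and let $f_Q=\int\phi_\mu\,dQ(\mu)$. We identify $\mathcal M_j$ with the set of probability measures $Q$ on $\mathbb R^D$ that have at most $j$ atoms. Fitted means are required to satisfy $|\mu|\le b$, where $b=\infty$ gives the unrestricted fit. We make two assumptions throughout.

**(A1)** The observations $X_1,\dots,X_n$ are independent with density $f=f_G$. The probability measure $G$ is supported on $\{\mu\in V_0:|\mu|\le R\}$, where $V_0$ is a subspace of dimension at most $d_0$.

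**(A2)** The numbers $k$, $R$ and $d_0$ are fixed. The quantities $D$, $G$, $V_0$ and $b$ may depend on $n$ in any way such that $n/D\to\infty$ and $b\to\infty$.

Every mixture with a bounded number of components and bounded means satisfies (A1), but $G$ need not be discrete. Fixed $D$ is allowed. Put

$$L=\log\min\{b^2,\ \log(n/D)\},$$

so that $L=\log\log(n/D)$ for the unrestricted fit. Let

$$\ell(Q)=\sum_{i=1}^n\log\frac{f_Q(X_i)}{f(X_i)}.$$

Write $\hat\ell_k$ for the maximum of $\ell$ over those $Q\in\mathcal M_k$ whose atoms satisfy $|\mu|\le b$, and $\hat Q_k$ for a maximizer. One exists even when $b=\infty$, since projecting the means onto the convex hull of the data cannot lower $\ell$.

**Definition 1.** The lack of fit of $\mathcal M_j$ and its limiting scaled value are

$$\mathrm{MLF}_j=\inf_{Q\in\mathcal M_j}2\,\mathrm{KL}(f,f_Q),\qquad \lambda_j=\lim_{n\to\infty}\frac{n\,\mathrm{MLF}_j}{DL}\in[0,\infty],$$

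where $\mathrm{KL}(f,g)=\int f\log(f/g)$.

We assume that $\lambda_1,\dots,\lambda_k$ exist. Every sequence has a subsequence along which they do, so the results are in effect uniform in $G$ and $D$.

**Example 1.** Let $G$ put mass $1/2$ at each of $\pm\theta$, with $|\theta|^4=cDL/n$ for a constant $c>0$. The best single component is $N(0,I_D)$, and a Hermite expansion gives $\mathrm{MLF}_1\sim|\theta|^4/2$. Hence $\lambda_1=c/2$ and $\lambda_j=0$ for $j\ge2$. We return to this example below.

### 2.2. The value of the likelihood

**Theorem 1.** *Under (A1) and (A2),*

$$\frac{2\hat\ell_k}{DL}\ \longrightarrow\ \max_{1\le j\le k}\,(k-j-\lambda_j)$$

*in probability. The limit is $-\infty$ if $\lambda_k=\infty$.*

*Proof.* See the Appendix.

The formula describes a division of labour. A set of $j$ components approximates the truth and loses $\lambda_j$, while each of the other $k-j$ gains one unit from noise. Informally, a ball of radius $t$ holds about $t^D$ means with nearly uncorrelated scores. The best of them adds $2\log t^D$ to twice the log-likelihood. This gain stops growing when $t$ is of order $\sqrt{\log(n/D)}$.

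Suppose, for instance, that $G$ is a fixed distribution with exactly $k_0$ atoms and that $D$ grows by the addition of noise variables. This is the design of the high-dimensional simulations of Ray and Lindsay (2008). Projection onto $V_0$ and identifiability show that $\mathrm{MLF}_j$ is bounded away from zero for $j<k_0$. For $k\ge k_0$ and unrestricted means we obtain

$$2(\hat\ell_k-\hat\ell_{k_0})=\{k-k_0+o_p(1)\}\,D\log\log(n/D).\tag{2}$$

### 2.3. The structure of the fit

**Definition 2.** An atom $\mu$ of $\hat Q_k$ is *central* if $|\mu|^2\le e^{L/2}$, and *remote* otherwise. Let $\hat\jmath$ be the number of central atoms. Let $\hat Q^\circ$ be the restriction of $\hat Q_k$ to them, rescaled to have mass one.

**Theorem 2.** *Assume (A1), (A2) and $\lambda_k<\infty$, and fix $\varepsilon>0$. With probability tending to one, every maximizer $\hat Q_k$ has the following properties.*

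*(a) It has exactly $k$ atoms, and $\hat\jmath$ minimizes $\lambda_j+j$ over $1\le j\le k$.*

*(b) Its central part attains the lack of fit of $\mathcal M_{\hat\jmath}$, in the sense that*

$$\left|\frac{2n\,\mathrm{KL}(f,f_{\hat Q^\circ})}{DL}-\lambda_{\hat\jmath}\right|\le\varepsilon .$$

*(c) Every remote atom has $|\mu|^2\ge e^{(1-\varepsilon)L}$ and weight at most $\sqrt{D/n}\,\exp\{-e^{(1-\varepsilon)L}\}$.*

*Proof.* See the Appendix.

The condition $\lambda_k<\infty$ holds whenever $G\in\mathcal M_k$, and also under mild misspecification. To connect part (a) with (1), note that $\dim(\mathcal M_j)=j(D+1)-1$. With

$$m_*=(1+1/D)\,n/L$$

we have

$$\mathrm{MLF}_j+\frac{\dim(\mathcal M_j)}{m_*}=\frac{DL}{n}\{\lambda_j+j+o(1)\}-\frac1{m_*}$$

whenever $\lambda_j$ is finite. So the fit of $\mathcal M_k$ is, apart from negligible weights, a fit of the submodel with the least nominal risk at sample size $m_*$.

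In Example 1, for any $k\ge2$, the fit has one central component when $c<2$ and two when $c>2$. The two clusters are easy to detect on both sides of this threshold. Indeed, the sample second moment matrix has operator-norm error $O_p(\sqrt{D/n})=o_p(|\theta|^2)$, so its leading eigenvector consistently estimates the direction of $\theta$.

## 3. Model selection and the choice of $m$

Now add an explicit second stage. Let $\hat k$ maximize $2\hat\ell_k-kp_n$ over $k\le\bar k$, where $\bar k$ is fixed and $p_n$ is the penalty per component.

**Corollary 1.** *Assume (A1), (A2) and $\lambda_{\bar k}<\infty$, and let $p_n/(DL)\to p\in[0,\infty)$. With probability tending to one:*

*(a) if $p<1$, then $\hat k=\bar k$;*

*(b) if $p>1$, then $\hat k$ minimizes $\lambda_k+pk$.*

Thus $DL$ is the minimal penalty, with sharp constant. AIC has $p_n=2(D+1)$ and hence $p=0$. It eventually selects the largest model offered.

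The likelihood criterion that targets (1) has $p_n=(D+1)(1+n/m)$, so that $p=\lim m_*/m$. For regular models, Ray and Lindsay (2008, Section 2.4) observe that $m/n\to0$ is enough to prevent overshooting. For mixtures the boundary lies at $m_*$. If $m$ is a fixed multiple of $m_*$ below one, the criterion selects a model that asymptotically minimizes (1). If the multiple exceeds one, it selects $\bar k$.

## 4. Application: correctly specified mixtures

### 4.1. Maximum likelihood misses the minimax rate

Let $W_1$ be the Wasserstein distance of order one. For $k\ge2$ and $D\le n$, Doss et al. (2023, Theorem 1.1) proved that the minimax $W_1$ risk over $k$-atomic distributions in a fixed ball is of order

$$(D/n)^{1/4}+n^{-1/(4k-2)}.\tag{3}$$

The dimension does not enter the slow term of (3). For maximum likelihood it does, because the price of keeping a component grows with $D$.

**Corollary 2.** *For each $k\ge2$ there is a constant $c_k>0$ with the following property. For every $\eta>0$ there is an $A<\infty$ such that, whenever $n/D\ge A$ and $A\le b\le\infty$, some $G$ with exactly $k$ atoms in the unit ball satisfies*

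$$\Pr\Big\{W_1(\hat Q_k,G)\ge c_k\,(DL/n)^{1/(4k-4)}\Big\}\ge1-\eta .$$

If $k\ge3$ and $D\asymp n^\gamma$ with $1/(2k-1)<\gamma<1$, this lower bound exceeds (3) by a power of $n$. For three components and $D\asymp n^{3/5}$, the minimax rate is $n^{-1/10}$, while maximum likelihood can do no better than $n^{-1/20}$. The number of components is known here, and $b$ may be a large constant.

### 4.2. A true model need not be adequate

Ray and Lindsay (2008) measure loss by a quadratic distance

$$d_K(F,M)=\iint K(x,x')\,d(F-M)(x)\,d(F-M)(x').$$

They call a model adequate if its risk is no larger than the risk $R_n$ of the empirical distribution. The reasoning is that the empirical distribution pays the highest estimation cost, so that a failure to beat it signals lack of fit. For the actual risk of a likelihood fit this inference is not valid.

**Corollary 3.** *Fix $D$, $k\ge2$ and a Gaussian kernel $K$, and let $b=\infty$. Let $F$ be the distribution in Example 1 with $c=1$, and let $\hat M_k$ be the fitted distribution. Then $\mathcal M_k$ contains the truth, but*

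$$\liminf_{n\to\infty}\frac{E\,d_K(F,\hat M_k)}{R_n\log\log n}>0 .$$

This resembles the conflict between consistent selection and minimax estimation described by Yang (2005). Here it affects an estimator that has no explicit selection step.

## 5. Conclusion and future directions

For normal location mixtures, likelihood fitting includes a selection step that operates at the hypothetical sample size $m_*$. This accounts for the growth of the likelihood ratio, the minimal penalty, and the loss of true components. It also gives a reason to fit by the distance that is used for assessment. By the triangle inequality, a minimum quadratic distance fit of a true model has risk at most $4R_n$.

The results have limits. They concern the global maximizer, which the EM algorithm need not find. They require a known covariance and a fixed $k$. Since $L$ grows very slowly, they should not be read as numerical approximations at ordinary sample sizes. We have not proved an upper bound that matches Corollary 2. Unknown covariances and the regime in which $n/D$ stays bounded are not treated here.

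## Appendix: Proofs

### A.1. Conventions

Put $\alpha=n/D$, $d=d_0+k$ and $r=8\sqrt{d\log\alpha}$. We write $P$ for expectation under $f$, $P_n$ for the sample average, and $\|\cdot\|$ for the $L^2(P)$ norm. Constants may depend on $k,R,d_0$ and on any radius or tolerance held fixed, but never on $n,D,G$ or $b$. Inequalities are asserted for large $n$, and "w.h.p." means with probability tending to one.

The ratio $f/\phi_0=\int e^{\mu\cdot x-|\mu|^2/2}dG(\mu)$ is log-convex. It depends only on the projection $x_0$ of $x$ onto $V_0$, and

$$|\log(f/\phi_0)|\le R|x_0|+R^2/2,\qquad|\nabla\log(f/\phi_0)|\le R.\tag{4}$$

A *frame* is a $D\times d'$ matrix $U$ with orthonormal columns, where $d'=\min(D,\dim V_0+k)$, whose first columns are a fixed basis of $V_0$. The atoms of any $Q\in\mathcal M_k$ lie in the range of some frame. Then $f_Q/f$ is a function of $y=U^Tx$, and we identify the range of $U$ with $\mathbb R^{d'}$.

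The law of $y$ is the same for all frames. It is that of a standard normal vector plus an independent vector of length at most $R$. Hence $Pe^{C|y|+|y|^2/4}$ is bounded and $P(|y|>r)\le\alpha^{-10}$. Fix a smooth function $\omega(y)\in[0,1]$ with bounded gradient, equal to 1 for $|y|\le r$ and to 0 for $|y|\ge r+1$.

To an atom $\mu$ of weight $\pi$ we attach

$$s=\pi\phi_\mu/f,\qquad w=s/(1+s),\qquad\mathcal E=nP(sw).$$

Since $s=w+sw$ and $w^2\le sw\le s$,

$$\pi=Pw+\mathcal E/n,\qquad\|w\|^2\le\mathcal E/n\le\pi.\tag{5}$$

A density $e^{-V}$ is *strongly log-concave* if $V-|x|^2/2$ is convex. Under such a density, with mean $\bar x$,

$$Ee^{u\cdot(x-\bar x)}\le e^{|u|^2/2}.\tag{6}$$

This follows by applying the bound $\mathrm{Var}(u\cdot x)\le|u|^2$ of Brascamp and Lieb (1976) to every exponential tilt.

### A.2. Splitting a mixture

The first lemma uses the quadrature and interpolation ideas of Lindsay (1989) and Wu and Yang (2020).

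**Lemma 1.** *Fix $a\ge R$. Let $Q$ have mass at most one and at most $k$ atoms, all with $|\mu|\le a$. Put $S=f_Q/f-1$ and $J=2k+d+1$. For smooth $\psi$ on $\mathbb R^{d'}$,*

$$\Big|\int\psi\,d(Q-G)\Big|\le C\|S\|\max_{|\nu|\le J}\ \sup_{|\mu|\le a+1}|\partial^\nu\psi(\mu)|.\tag{7}$$

*In particular,*

$$|S|\le Ce^{C|y|}\|S\|.\tag{8}$$

*If $Q$ has mass one, then $2\mathrm{KL}(f,f_Q)=\|S\|^2+O(\|S\|^3)$ and $P\log^2(1+S)\le C\|S\|^2$.*

*Proof.* Let $u$ be a unit vector and $H_i$ the monic Hermite polynomial of degree $i$. Then

$$\int(u\cdot\mu)^i\,d(Q-G)=P\{S\,H_i(u\cdot x)\},$$

which is $O(\|S\|)$ for $0\le i\le2k$.

Let $z_1,\dots,z_k$ be the projections of the atoms of $Q$ on $u$, padded with zeros if necessary. Interpolate $\cos tz$ at these nodes, each taken twice. By Newton's form, the interpolating polynomial has coefficients $O\{(1+|t|)^{2k-1}\}$. The remainder is at most $t^{2k}\Pi(z)$ in absolute value, where $\Pi(z)=\prod_l(z-z_l)^2$. Since $\Pi(u\cdot\mu)$ vanishes on the atoms of $Q$,

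$$\int\Pi(u\cdot\mu)\,dG=-\int\Pi(u\cdot\mu)\,d(Q-G)=O(\|S\|).$$

The same argument applies to $\sin tz$. So the Fourier transform of $Q-G$ at $\xi$ is at most $C(1+|\xi|)^{2k}\|S\|$ in modulus. Multiply $\psi$ by a smooth cutoff that equals 1 on $|\mu|\le a$ and vanishes for $|\mu|\ge a+1$. Fourier inversion then gives (7). Taking $\psi(\mu)=\phi_\mu(x)/f(x)$ and using (4) gives (8).

If $Q$ has mass one, then $PS=0$ and $h=1+(1+S)^{-1}\le Ce^{C|y|}$. The last two claims follow from (8) and the elementary bounds

$$|2\{S-\log(1+S)\}-S^2|\le Ch|S|^3,\qquad|\log(1+S)|\le h|S|.\qquad\square$$

**Lemma 2.** *Given $a\ge R$ and $0<\eta<1/10$, there is an $a'>a$ with the following property. Suppose that $Q\in\mathcal M_k$ has no atom with $a<|\mu|\le a'$. Let $Q_{\rm in}$ be its restriction to $|\mu|\le a$, and put $S=f_{Q_{\rm in}}/f-1$. Then:*

*(a) $\|S\|\le C\int|f_Q-f|$;*

*(b) $2\mathrm{KL}(f,f_Q)\ge(1-5\eta)\|S\|^2$ whenever the left side is sufficiently small;*

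*(c) $P(|S|w)\le\eta\|S\|\sqrt{\mathcal E/n}$ for every atom with $|\mu|>a'$.*

*Proof.* By (8), choose $t$ so that $\|S1_{|y|>t}\|\le\eta\|S\|$. Choose $a'$ so large that $\phi_\mu/f\le\eta$ whenever $|y|\le t$ and $|\mu|>a'$. The atoms beyond $a'$ have total weight $-PS\le\|S\|$. So $S_Q=f_Q/f-1$ differs from $S$ by at most $\eta\|S\|$ on $|y|\le t$. Therefore

$$\|S_Q1_{|y|\le t}\|\ge(1-2\eta)\|S\|,\qquad\sup_{|y|\le t}|S_Q|\le C\|S\|.$$

These imply $(1-2\eta)^2\|S\|^2\le C\|S\|\,P|S_Q|$, which is (a).

By (a) and Pinsker's inequality, $\sup_{|y|\le t}|S_Q|$ tends to zero with $\mathrm{KL}(f,f_Q)$. The integrand in $\mathrm{KL}(f,f_Q)=P\{S_Q-\log(1+S_Q)\}$ is nonnegative. Restricting it to $|y|\le t$ gives (b).

For (c), note that (5) gives $\pi\le2\sqrt{\mathcal E/n}$. Use $w\le s$ on $|y|\le|\mu|/2$ and the Cauchy–Schwarz inequality elsewhere. For any constant $C$,

$$P(we^{C|y|})\le\pi e^{C|\mu|/2-|\mu|^2/8}+\|w\|\,\|e^{C|y|}1_{|y|>|\mu|/2}\|\le C'e^{-|\mu|^2/32}\sqrt{\mathcal E/n}.$$

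Now apply (8) and enlarge $a'$. $\square$

The last display and (5) also show that every atom satisfies

$$\pi\le Ce^{-|\mu|^2/32}\sqrt{\mathcal E/n}+\mathcal E/n.\tag{9}$$

Given $\eta$, let $a_0=R$ and let $a_{i+1}$ be the radius that Lemma 2 assigns to $a_i$. Any $Q\in\mathcal M_k$ leaves one of the $k+1$ shells $a_i<|\mu|\le a_{i+1}$, $0\le i\le k$, empty. The first empty shell divides its atoms into *inner* and *outer* ones. We call this the *$\eta$-split* of $Q$.

Let $Q^\circ$ be $Q_{\rm in}$ rescaled to mass one. Then $S^\circ=f_{Q^\circ}/f-1$ equals $(S-PS)/(1+PS)$. Suppose that $\|S\|\to0$ and that there are $j$ inner atoms. Then $j\ge1$, and Lemma 1 gives

$$\mathrm{MLF}_j\le2\mathrm{KL}(f,f_{Q^\circ})=\{1+o(1)\}\|S^\circ\|^2\le\{1+o(1)\}\|S\|^2.\tag{10}$$

### A.3. Empirical process bounds

We use the following standard form of chaining.

**Lemma 3.** *Let $\Theta\subset\mathbb R^N$ be convex and lie within distance $\delta$ of $\vartheta_0\in\Theta$. Let $Z_\vartheta$ be a continuously differentiable process, and let $t>0$ and $H\ge0$. Suppose that $\log E\exp(t\,u\cdot\nabla Z_\vartheta)\le H$ for all $\vartheta\in\Theta$ and $|u|\le1$. Then for $z\ge0$, with probability at least $1-e^{-z}$,*

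$$\sup_\Theta|Z_\vartheta-Z_{\vartheta_0}|\le C\delta(N+H+z)/t,$$

*where $C$ is absolute.*

*Proof.* Take $\delta2^{-i}$-nets of $\Theta$ with at most $(3\cdot2^i)^N$ points, starting from $\{\vartheta_0\}$. Link each point at level $i$ to a nearest point at level $i-1$. By Jensen's inequality along the link, its increment $\Delta$ satisfies $E\exp(\pm t2^{i-1}\Delta/\delta)\le e^H$. By Markov's inequality, outside an event of probability $e^{-z}$ all increments at all levels $i$ are at most $\delta2^{1-i}(H+z+CNi)/t$ in absolute value. Sum over $i$. $\square$

**Lemma 4.** *Write $y_i=U^TX_i$. Suprema over $U$ are over all frames.*

*(a) $T:=\sup_U\sum_i|y_i|^21_{|y_i|>r}=O_p(D)$.*

*(b) Let $\Psi$ be a nonrandom family of functions on $\mathbb R^{d'}$ that are bounded by $B$ and $\alpha^{C_0}$-Lipschitz. Suppose that $\Psi$ has an $\alpha^{-2}$-net in the supremum norm with at most $\alpha^{C_0}$ members. Then w.h.p., for all $U$ and all $\psi\in\Psi$,*

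$$\Big|\sum_i\psi(y_i)-nP\psi\Big|\le C\Big\{\sqrt{nP\psi^2\,D\log\alpha}+BD\log\alpha+D\Big\}.$$

*(c) For fixed $a$,*

$$W:=\sup_U\ \max_{|\nu|\le J}\ \sup_{|\mu|\le a+1}\big|n(P_n-P)(\omega\,\partial_\mu^\nu\phi_\mu/f)\big|=O_p(\sqrt{nD}),$$

*where $\mu$ and its derivatives are taken in the range of $U$.*

*Proof.* (a) Let $Z$ be the $n\times D$ matrix whose rows $Z_i$ are the Gaussian parts of the observations, and put $\tau=2\sqrt{\log\alpha}$. If $|y_i|>r$, some column $u$ of $U$ has $|u\cdot Z_i|\ge|y_i|/\sqrt d-R\ge2\tau$. It follows that

$$T\le C\sup_{|u|=1}\sum_i(|u\cdot Z_i|-\tau)_+^2=C\Big\{\sup_{|u|=1,\,|v|\le1}(v^TZu-\tau|v|_1)\Big\}^2.$$

The Sudakov–Fernique inequality (Adler and Taylor, 2007, Theorem 2.2.3) says that, of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum. Compare the process in braces with $\sqrt2(g\cdot v+g'\cdot u)-\tau|v|_1$, where $g,g'$ are independent standard normal vectors. Its expected supremum is at most

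$$\sqrt{2D}+\{nE(\sqrt2|g_1|-\tau)_+^2\}^{1/2}\le C\sqrt D.$$

(b) The frames have an $\alpha^{-C_0-1}$-net in Frobenius norm with at most $\alpha^{CD}$ members. Apply Bernstein's inequality and a union bound to the product of the two nets. The data matrix has operator norm $O(\sqrt n)$ w.h.p. So moving $U$ to its net point changes the sum by $O(n/\alpha)=O(D)$, and it does not change $P\psi$. Moving $\psi$ to its net point changes each side by $O(D)$.

(c) Let the free columns of $U$ range over the unit ball, and regard the integrand as a function of $(y,\mu)$ evaluated at $y=U^Tx$. The parameter $(U,\mu)$ now lies in a bounded convex set of dimension $O(D)$. The derivative $g$ of the integrand in a direction $(\dot U,\dot\mu)$ of length at most one satisfies

$$|g|\le Ce^{C\min(|y|,\,r+1)}(1+|\dot U^Tx|).$$

Take $t=\alpha^{-1/2}$, so that $te^{Cr}\to0$. Then

$$\log E\exp\{tn(P_n-P)g\}\le nt^2P(g^2e^{t|g|})\le CD.$$

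Lemma 3 bounds the oscillation by $O_p(\sqrt\alpha\,D)=O_p(\sqrt{nD})$. The value at a single point is $O_p(\sqrt n)$. $\square$

### A.4. The gain from one component

Put $b_*=\min(b,10r)$, so that $\log(2+b_*)=L/2+O(1)$. Define

$$\Lambda(\pi,\mu)=\sum_i\log\{1+s(X_i)\}-n\pi.$$

**Lemma 5.** *For $0<\varepsilon<1$ there is a $c_\varepsilon\in(0,1)$ such that w.h.p., for all $\pi>0$ and $|\mu|\le b_*$,*

$$\Lambda(\pi,\mu)\le D\log(2+|\mu|)+\varepsilon DL-c_\varepsilon\mathcal E.$$

*Proof.* *Step 1: a change of parameter.* The derivative of $sw$ with respect to $\log s$ is $q=sw(2-w)$, which lies between $sw$ and $2sw$. So $\vartheta=(\log\mathcal E,\mu)$ is a smooth parametrization of the pairs $(\pi,\mu)$. In these coordinates,

$$\frac{\partial\log s}{\partial\log\mathcal E}\in[\tfrac12,1],\qquad\nabla_\mu\log s=x-\frac{P(qx)}{Pq}.$$

Both $sf=\pi\phi_\mu$ and $s^2f=\pi^2\phi_\mu^2/f$ are strongly log-concave, the latter because $f/\phi_0$ is log-convex. Hence so is $\min(s,s^2)f$. Also $sw$ and $q$ are within a factor 2 of $\min(s,s^2)$. By (6), the directional derivative $\xi=u\cdot\nabla_\vartheta\log s$, $|u|\le1$, therefore satisfies $nP(sw\,e^{2|\xi|})\le C\mathcal E$ with an absolute constant.

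Since $u\cdot\nabla\Lambda=\sum_i(w\xi)(X_i)-nP(s\xi)$, we obtain

$$\log Ee^{u\cdot\nabla\Lambda}\le nP(e^{w\xi}-1-w\xi)-nP(sw\,\xi)\le C\mathcal E.\tag{11}$$

*Step 2: a single parameter value.* Let $t=(1+\varepsilon/2)^{-1}$ and $\kappa=t(1-t)/2$. Comparison of derivatives gives

$$1+ts-(1+s)^t\ge2\kappa\{s-\log(1+s)\}\ge\kappa sw.$$

Hence $Ee^{t\Lambda}\le e^{-\kappa\mathcal E}$.

*Step 3: the range $\mathcal E\ge1$.* Fix $\delta\le1/2$. Take centres $(\log\mathcal E_0,\mu_0)$ with $\log\mathcal E_0\in\{0,\delta,2\delta,\dots\}$ and with $\mu_0$ in a maximal $\delta$-separated subset of $|\mu|\le b_*$. The balls of radius $2\delta$ around these centres cover the range. To each centre assign

$$z=D\log(2+|\mu_0|)+D\sqrt L+\kappa\mathcal E_0/2.$$

At most $(5\cdot2^i/\delta)^D$ of the points $\mu_0$ satisfy $2^i\le2+|\mu_0|<2^{i+1}$, and only $O(L)$ values of $i$ occur. So the sum of $e^{-z}$ over all centres is $O\{L(5/\delta)^De^{-D\sqrt L}\}$, which tends to zero.

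By Step 2 and Markov's inequality, w.h.p. at every centre

$$\Lambda\le(z-\kappa\mathcal E_0)/t\le D\log(2+|\mu_0|)+D\sqrt L+\varepsilon DL/2-\kappa\mathcal E_0/2.$$

By (11) and Lemma 3, w.h.p. the oscillation of $\Lambda$ on every ball is at most $C\delta(DL+\mathcal E_0)$, with $C$ absolute. Choose $\delta$ so that $C\delta\le\min(\varepsilon,\kappa)/4$. Since $\mathcal E_0\ge\mathcal E/e$ on the ball, the claim holds for $\mathcal E\ge1$, with $c_\varepsilon=\kappa/(4e)$ and with $4\varepsilon/5$ in place of $\varepsilon$.

*Step 4: the range $\mathcal E<1$.* Let $\pi_1$ be the weight at which $\mathcal E=1$. The function $\Lambda$ is concave in $\pi$, so it lies below its tangent at $\pi_1$. For $\pi\le\pi_1$ this gives

$$\Lambda(\pi,\mu)\le\max\{\Lambda(\pi_1,\mu),\Lambda^*(\pi_1,\mu)\},\qquad\Lambda^*=\sum_i\{\log(1+s)-w\}(X_i).$$

Since $(1+s)e^{-w}\le1+sw/2$, we have $Ee^{\Lambda^*}\le e^{\mathcal E/2}$. Also $u\cdot\nabla\Lambda^*=\sum_i(w^2\xi)(X_i)$, so the bound $C\mathcal E$ in (11) holds for $\Lambda^*$ too. Apply Step 3 to $\Lambda^*$ on the balls with $\mathcal E_0=1$. This completes the proof. $\square$

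### A.5. An upper bound for the likelihood

Let $\Gamma(\mu)=2\log(2+|\mu|)/L$ for $|\mu|\le b_*$, and $\Gamma(\mu)=0$ otherwise. Then $\Gamma\le1+o(1)$.

**Proposition 1.** *Fix $A>0$ and $0<\varepsilon<1/2$, and let $\eta=\min\{\varepsilon/(8k),c_\varepsilon/4\}$. W.h.p. the following holds for every $Q\in\mathcal M_k$ with atoms in $|\mu|\le b$ and with $\ell(Q)\ge-ADL$. Its $\eta$-split satisfies $\|S\|\le C\alpha^{-1/2}\log\alpha$ and*

$$2\ell(Q)\le-(1-\varepsilon)n\|S\|^2+\sum_{l\ \rm outer}\{DL\,\Gamma(\mu_l)-c_\varepsilon\mathcal E_l\}+(2k+1)\varepsilon DL.\tag{12}$$

*Proof.* *Step 1: truncation.* For $|y|>r$, (4) gives $\log(f_Q/f)\le|y|^2$. Hence

$$\ell(Q)\le nP_n\{\omega\log(f_Q/f)\}+T.\tag{13}$$

On the support of $\omega$, the function $\phi_\mu/f$ and its first derivatives in $y$ and $\mu$ are bounded by a fixed power of $\alpha$. There we also have $\phi_\mu/f\le\alpha^{-10}$ when $|\mu|>10r$. So Lemma 4(b) applies to each of the families used below, with nets obtained from grids on the weights and on the means in $\mathbb R^{d'}$.

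*Step 2: a preliminary rate.* We average with the true density, as in van de Geer (2000). Let $v=(1+f_Q/f)/2$ and $\Delta=P(v-1-\log v)=-P\log v$. Since $v\ge1/2$,

$$P\log^2v\le4\Delta,\qquad P(\omega\log v)\le-\Delta+\alpha^{-10}.$$

Also $\log(f_Q/f)\le2\log v$ and $|\omega\log v|\le C\log\alpha$. By (13) and Lemma 4(a,b), w.h.p.

$$\ell(Q)\le-n\Delta+CD\log^2\alpha.$$

Thus $\Delta\le C\alpha^{-1}\log^2\alpha$. Pinsker's inequality and Lemma 2(a) give the stated bound on $\|S\|$. By (8), $|S|\le\alpha^{-1/3}$ on the support of $\omega$. From now on we restrict all families to mixtures that satisfy these nonrandom bounds.

*Step 3: separating the components.* We have $f_Q/f=1+S+\sum_ls_l$ and $PS+\sum_l\pi_l=0$, where the sums run over outer atoms. Wherever $|S|\le1/2$,

$$\log\Big(1+S+\sum_ls_l\Big)\le\log(1+S)+\sum_l\log\Big(1+\frac{s_l}{1+S}\Big)\le\log(1+S)+\sum_l\{\log(1+s_l)+2|S|w_l\}.$$

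So (13) becomes $\ell(Q)\le T+I+\sum_l(I_l'+I_l'')$, where

$$I=nP_n\{\omega\log(1+S)\}-nPS,\qquad I_l'=nP_n\{\omega\log(1+s_l)\}-n\pi_l,\qquad I_l''=2nP_n(\omega|S|w_l).$$

*Step 4: the inner term.* Since $S=\int(\phi_\mu/f)\,d(Q_{\rm in}-G)$, (7) gives $|n(P_n-P)(\omega S)|\le C\|S\|W$. The Cauchy–Schwarz inequality gives $n|P\{(1-\omega)S\}|\le D$. Lemma 4(b) and (8) give

$$nP_n(\omega S^2)\ge\{1-o(1)\}n\|S\|^2-CD.$$

On the support of $\omega$ we have $\log(1+S)\le S-\{1/2-o(1)\}S^2$. Since $W^2/n=O_p(D)$, it follows that, uniformly in $Q$,

$$I\le-(1/2-\varepsilon/4)n\|S\|^2+O_p(D).$$

*Step 5: the outer terms.* If $|\mu_l|\le b_*$, then $I_l'\le\Lambda(\pi_l,\mu_l)$ and Lemma 5 applies. Otherwise $|\mu_l|>10r$, and (5) gives $I_l'\le n\alpha^{-10}-\mathcal E_l$. In both cases

$$I_l'\le\{\Gamma(\mu_l)/2+\varepsilon\}DL-c_\varepsilon\mathcal E_l.$$

The function $\psi=\omega|S|w_l$ lies between 0 and $B=\alpha^{-1/3}$, so $P\psi^2\le BP\psi$. Lemmas 4(b) and 2(c) give

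$$I_l''\le4nP(|S|w_l)+CD\le2\eta(n\|S\|^2+\mathcal E_l)+CD.$$

Add these bounds. By the choice of $\eta$, and because $O_p(D)=o_p(DL)$, we obtain (12). $\square$

### A.6. A lower bound for the likelihood

**Proposition 2.** *If $j\le k$ and $\lambda_j<\infty$, then $2\hat\ell_k\ge\{k-j-\lambda_j-o_p(1)\}DL$.*

*Proof.* *Step 1: approximating the truth.* Choose a nonrandom $Q'\in\mathcal M_j$ with $2\mathrm{KL}(f,f_{Q'})\le\mathrm{MLF}_j+1/n$. Let $Q^\circ$ come from its $\eta$-split, and put $\beta=\sqrt{DL/n}$. By Lemma 2(b) and (10),

$$\|S^\circ\|^2\le\{\lambda_j/(1-5\eta)+o(1)\}\beta^2.$$

Lemma 1 gives the mean of $\ell(Q^\circ)$ and bounds its variance by $O(DL)$. Therefore

$$2\ell(Q^\circ)\ge-\{\lambda_j/(1-5\eta)+o_p(1)\}DL.\tag{14}$$

The atoms of $Q^\circ$ are bounded, so they satisfy $|\mu|\le b$.

*Step 2: candidates for the other means.* Let $\rho=e^{L/2}/L$ and let $e_1$ be a unit vector. For $l=1,\dots,k-j$, take an $L$-separated set $\Omega_l$ of $M=\lceil(\rho/L)^D\rceil$ points in the ball of radius $\rho$ around $3l\rho e_1$. Such a set exists by comparison of volumes. All candidates are $L$-separated and satisfy $2\rho\le|\mu|\le4k\rho\le b$. Moreover, $u^2:=2\log M\sim DL$.

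Put $\chi_\mu=\|\phi_\mu/f\|$ and $g_\mu=\phi_\mu/(f\chi_\mu)$. Completing the square and using (4), for fixed $q\ge2$,

$$\log P(\phi_\mu/f)^q=q(q-1)|\mu|^2/2+O(|\mu|).$$

As $\rho^2=o(\log\alpha)$, every fixed moment of $g_\mu$ is at most $\alpha^{o(1)}$. So the truncation $\bar g_\mu=\min(g_\mu,B)$, with $B=\alpha^{1/10}$, satisfies $\|g_\mu-\bar g_\mu\|\le\alpha^{-2}$.

The density $g_\mu^2f$ is proportional to $\phi_{2\mu}\phi_0/f$ and is strongly log-concave. Its log-gradient has mean zero, so by (4) its mean is within $R$ of $2\mu$. For distinct candidates $\mu,\mu'$, split the space by the hyperplane that bisects $2\mu$ and $2\mu'$. Then (6) and the Cauchy–Schwarz inequality give $P(g_\mu g_{\mu'})\le2e^{-(L-R)^2/4}$. Also $Pg_\mu=1/\chi_\mu\to0$.

Hence the variables $Z_\mu=\sqrt n(P_n-P)\bar g_\mu$ have variances $1+o(1)$ and covariances $o(1)$, uniformly over the candidates.

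*Step 3: the best candidate.* We combine a second moment bound with concentration, a device of Frieze (1990). Note that $u\to\infty$ and $uB^2/\sqrt n\to0$.

Kolmogorov's lower exponential inequality (Ledoux and Talagrand, 1991, Lemma 8.1) applies to a standardized sum of independent centred variables whose bound is $o(1/u)$. It gives

$$\Pr(Z_\mu\ge u)\ge e^{-u^2/2-o(u^2)}.$$

Bernstein's inequality gives the matching upper bound. For $\mu\ne\mu'$ it also gives $\Pr(Z_\mu+Z_{\mu'}\ge2u)\le e^{-u^2+o(u^2)}$. Let $Z^*=\max_{\mu\in\Omega_l}Z_\mu$. The second moment inequality, applied to the number of exceedances of $u$, yields $\Pr(Z^*\ge u)\ge e^{-o(u^2)}$.

Talagrand's inequality, in the form of Klein and Rio (2005, Theorems 1.1 and 1.2), states that

$$\Pr(|Z^*-EZ^*|\ge z)\le2\exp\Big(-\frac{z^2}{2v+3Bz/\sqrt n}\Big),\qquad v=\max_\mu\mathrm{Var}\,Z_\mu+\frac{2B\,EZ^*}{\sqrt n}.$$

Hoeffding's bound gives $EZ^*\le Bu$, so $v\le2$. At $z=\varepsilon u$ the right side is at most $2e^{-\varepsilon^2u^2/5}$. This is compatible with the second moment bound only if $EZ^*\ge(1-\varepsilon)u$ for large $n$. Hence $Z^*\ge\{1-o_p(1)\}\sqrt{DL}$. Let $\mu_l$ attain this maximum.

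*Step 4: the gain.* Put $\pi_l=\beta/\chi_{\mu_l}$ and $\pi=\sum_l\pi_l=o(\beta)$. Define

$$Q=(1-\pi)Q^\circ+\sum_l\pi_l\delta_{\mu_l},\qquad\bar g=\sum_l\bar g_{\mu_l},\qquad\bar S=\min(|S^\circ|,1).$$

Since $(1+S^\circ)^{-1}\ge1-\bar S$,

$$f_Q/f_{Q^\circ}\ge1+\zeta,\qquad\zeta=-\pi+\beta\bar g(1-\bar S).$$

Here $\sup|\zeta|\to0$ and $\zeta^2\le\pi^2+\beta^2\bar g^2$. Therefore

$$\ell(Q)-\ell(Q^\circ)\ge n(\beta P_n\bar g-\pi)-n\beta P_n(\bar g\bar S)-\{\tfrac12+o(1)\}\,n(\pi^2+\beta^2P_n\bar g^2).$$

We bound the three terms in turn. Since $\beta P\bar g=\pi+O(\beta\alpha^{-2})$, Step 3 shows that the first is at least $\{k-j-o_p(1)\}DL$.

For the second, (8) gives $P(\bar g_\mu\bar S)\le C\|S^\circ\|e^{C|\mu|}/\chi_\mu=o(\beta)$. Bernstein's inequality and a union bound give, w.h.p. for all candidates,

$$nP_n(\bar g_\mu\bar S)\le2nP(\bar g_\mu\bar S)+CBDL.$$

As $\beta B\to0$, the second term is $o_p(DL)$.

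For the third, Hoeffding's inequality and a union bound over pairs of candidates give $P_n\bar g^2=k-j+o_p(1)$.

Thus $2\{\ell(Q)-\ell(Q^\circ)\}\ge\{k-j-o_p(1)\}DL$. Combine this with (14) and let $\eta\downarrow0$. $\square$

### A.7. Proofs of Theorems 1 and 2

Consider any $Q$ covered by Proposition 1, with $j$ inner atoms. It has at most $k-j$ outer atoms. By (10) and (12),

$$\frac{2\ell(Q)}{DL}\le k-j-\{1-\varepsilon-o(1)\}\frac{n\,\mathrm{MLF}_j}{DL}+(2k+2)\varepsilon.$$

Every other admissible $Q$ has $2\ell(Q)/(DL)<-2A$. Since $A$ and $\varepsilon$ are arbitrary, this gives the upper bound in Theorem 1. Proposition 2 gives the lower bound.

Now let $\lambda_k<\infty$ and put $\Phi=\min_j(\lambda_j+j)$. By Proposition 2, w.h.p. $2\hat\ell_k\ge(k-\Phi-\varepsilon)DL$. So Proposition 1, with $A=\lambda_k+1$, applies to every maximizer. Let $j$ be its number of inner atoms and let $\sigma=n\|S\|^2/(DL)$. Rearranging (12) gives

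$$(1-\varepsilon)\sigma+j+\Big\{k-j-\sum_{l\ \rm outer}\Gamma(\mu_l)\Big\}+\frac{c_\varepsilon}{DL}\sum_{l\ \rm outer}\mathcal E_l\le\Phi+(2k+2)\varepsilon.$$

The term in braces is at least $-o(1)$. So $\sigma$ is bounded by a constant that depends only on $k$ and $\lambda_k$. By (10), $\lambda_j$ is then finite and $\sigma\ge\lambda_j-o(1)$. Consider the four quantities

$$\lambda_j+j-\Phi,\qquad\sigma-\lambda_j,\qquad k-j-\sum_{l\ \rm outer}\Gamma(\mu_l),\qquad\frac{c_\varepsilon}{DL}\sum_{l\ \rm outer}\mathcal E_l.$$

Each is at least $-o(1)$ and their sum is $O(\varepsilon)$. Hence each is at most $C_1\varepsilon$, where $C_1$ depends only on $k$ and $\lambda_k$.

Take $\varepsilon$ small. The first bound forces $j$ to minimize $\lambda_j+j$. The third forces exactly $k-j$ outer atoms, each with $|\mu_l|^2\ge e^{(1-2C_1\varepsilon)L}$. The inner atoms are bounded, so inner and outer coincide with central and remote. This proves (a). The second bound and (10) prove (b).

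Finally, the fourth bound gives $\mathcal E_l=O(DL)$. Insert this in (9), and use $\alpha^{-1/2}\le\exp(-e^L/2)$, to obtain

$$\pi_l\le\sqrt{D/n}\,\exp\{-e^{(1-3C_1\varepsilon)L}\}.$$

Since $\varepsilon$ is arbitrary, (c) follows. $\square$

### A.8. Proofs of the corollaries

*Corollary 1.* By Theorem 1, $(2\hat\ell_k-kp_n)/(DL)$ converges in probability to

$$v_k=\max_{j\le k}\{(1-p)(k-j)-\lambda_j-pj\}.$$

If $p<1$, then $v_{\bar k}$ is finite and exceeds every other $v_k$ by at least $1-p$. If $p>1$, then $v_k\le-\min_j(\lambda_j+pj)$, with equality exactly when $k$ is a minimizer. $\square$

*Corollary 2.* It suffices to show that, for the $G$ constructed below, the probability tends to one along every sequence with $n/D\to\infty$ and $b\to\infty$. We may pass to a subsequence along which the $\lambda_j$ exist.

Let $\delta=(DL/n)^{1/(4k-4)}$, which tends to zero. Let $G$ and $G'$ be the Gauss quadrature rules for $N(0,\delta^2)$ with $k$ and $k-1$ nodes, placed on the first coordinate axis. Their moments $m_i$ and $m_i'$ agree for $i\le2k-3$ and differ by $(k-1)!\,\delta^{2k-2}$ for $i=2k-2$.

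Jensen's inequality gives $f_G\ge e^{-\delta^2/2}\phi_0$. By the Hermite expansion,

$$\|f_{G'}/f_G-1\|^2\le e^{\delta^2/2}\sum_i\frac{(m_i-m_i')^2}{i!}=\{1+o(1)\}\binom{2k-2}{k-1}^{-1}\frac{DL}{n}.$$

Lemma 1 now gives $\lambda_{k-1}\le1/2$, while $\lambda_k=0$. By Theorem 2, w.h.p. $\hat Q_k$ puts mass $1-o(1)$ on at most $k-1$ central atoms.

The atoms of $G$ have weights at least $c$ and mutual distances at least $2c\delta$, where $c>0$ depends only on $k$. One of them is therefore at distance at least $c\delta$ from every central atom. Hence $W_1(\hat Q_k,G)\ge\{c-o(1)\}c\delta$. $\square$

*Corollary 3.* Here $\lambda_1=1/2$, so $\hat\jmath=1$ w.h.p. By Theorem 2(c), $\hat M_k$ is then within total variation $o(n^{-1/2})$ of some $N(\mu,I_D)$.

By the Fourier representation of $K$, there is a positive multiple $\nu$ of a nondegenerate centred Gaussian measure such that, for all $\mu$,

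$$d_K\{F,N(\mu,I_D)\}=\int|\cos(\theta\cdot\xi)-e^{i\mu\cdot\xi}|^2d\nu(\xi)\ge\int\{1-|\cos(\theta\cdot\xi)|\}^2d\nu(\xi)\ge c|\theta|^4.$$

The square root of $d_K$ is a metric, and it is bounded by a multiple of total variation. So w.h.p. $d_K(F,\hat M_k)\ge cDL/(2n)$. On the other hand $R_n\le K(0,0)/n$, and $L\sim\log\log n$. $\square$
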